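# The Exact Rate at Which FISTA Amplifies Perturbations on the LASSO Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** While the sign pattern of FISTA on a LASSO problem stays fixed, the iteration is governed by matrices of spectral radius at most one. We determine how much of this stability survives when the pattern changes. For the standard momentum and step size, the largest Lipschitz constant of the map from the starting point to the $k$-th iterate, over all LASSO problems, has exact order $k^{-3/2}4^{k/5}$. Over problems in which $A^TA$ has condition number at most $\kappa$, it is bounded in $k$ if and only if $\kappa\le 2+\sqrt2$. The lower bounds come from problems, depending on $k$, with a bounded number of variables and a unique, strictly complementary solution. The upper bounds hold in every dimension and assume neither uniqueness nor strict complementarity.

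## 1. Introduction

Sparse regression and sparse signal recovery are commonly posed as the LASSO problem
$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\lambda\|x\|_1, \tag{1.1}$$
with a matrix $A\ne0$, a vector $b$ and a weight $\lambda>0$. Two standard methods for (1.1) are ISTA [6] and its accelerated form FISTA [3].

Tao, Boley and Zhang [13] wrote both methods as matrix recurrences that depend on the *flags*, the signs of the current iterate. They showed that while the flags stay fixed, the eigenvalues of the FISTA matrix lie in the disk with center $1/2$ and radius $1/2$. They deduced local linear convergence when the solution is unique and strictly complementary; see also [9]. The steps at which the flags change form their fourth regime, [D], for which they give no estimate. For ISTA nothing is lost, since every step is nonexpansive. For FISTA one may ask whether the spectral bound extends to products of matrices with different flags. These products determine how a perturbation of an iterate propagates.

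The closest earlier work concerns Nesterov's method on smooth functions. Its sensitivity is polynomial on quadratics [5]. Attia and Koren [2] proved that on general smooth convex functions it is $\exp(\Theta(k))$, without determining the base. Their lower bound switches the curvature on and off periodically, and we borrow this mechanism. Bolte, Pauwels and Vaiter [4] proved almost everywhere convergence of the derivatives of forward–backward iterates under strong convexity, and gave a heavy ball example where propagated derivatives diverge. For FISTA, convergence of the derivatives is known under a nondegeneracy assumption [11]. To our knowledge, neither the exact growth rate nor the exact condition number threshold was known for (1.1).

In this work we find both. Let $\Lambda_k(\kappa)$ be the largest Lipschitz constant of the FISTA map $x_0\mapsto x_k$ when $A^TA$ has condition number at most $\kappa$, where $\kappa=\infty$ allows every $A$. We prove
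$$\Lambda_k(\infty)\asymp k^{-3/2}\,4^{k/5},\qquad\qquad \sup_k\Lambda_k(\kappa)<\infty\iff\kappa\le2+\sqrt2 .$$
Thus the stability of the fixed-flag regimes extends uniformly across regime [D] exactly up to condition number $2+\sqrt2$. Beyond that value it fails even under the hypotheses of [13].

The lower bounds come from two correlated variables that leave the support together once every five, or three, iterations. The harder part is to show that no interaction among any number of variables does better. This needs the separability of the $l_1$ norm: with general orthogonal projections in place of the flag matrices, the recurrence can grow like $2^{k/2}$, and it is unstable for every $\kappa>3$. Our proof combines two tools from control theory: a dynamic multiplier for a constant uncertain matrix [10, 8], and quadratic Lyapunov functions that depend on the switching sequence [1]. We apply the latter to each coordinate separately.

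Norms are Euclidean unless indicated. We write $f_k\asymp g_k$ if the ratio lies between two positive constants for all large $k$. These constants may depend on $\kappa$.

Section 2 fixes notation, and Section 3 derives the recurrence for a perturbation. Section 4 analyzes it under arbitrary changes of flags. The main theorems are in Section 5, followed by two consequences in Section 6 and two examples in Section 7.

## 2. Preliminaries

### 2.1. Optimality and strict complementarity

A point $x^*$ solves (1.1) if and only if $A^T(b-Ax^*)=\lambda\nu$, where $\nu_i=\operatorname{sign}(x_i^*)$ if $x_i^*\neq0$ and $|\nu_i|\le1$ otherwise. It is *strictly complementary* if $|\nu_i|<1$ whenever $x_i^*=0$.

### 2.2. The FISTA iteration

We use the step size $1/\|A^TA\|$, and rescale the objective so that $\|A^TA\|=1$. If the condition number of $A^TA$ is at most $\kappa\in[1,\infty]$, then
$$M=I-A^TA\quad\text{satisfies}\quad 0\preceq M\preceq\beta I,\qquad \beta=1-1/\kappa .$$
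Let $t_1=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. Put $\tau_0=0$ and $\tau_k=(t_k-1)/t_{k+1}$ for $k\ge1$. For any sequence $u$ we write
$$\bar u_k=(1+\tau_k)u_k-\tau_ku_{k-1}.$$
With $\operatorname{Shr}_\lambda(w)=\operatorname{sign}(w)(|w|-\lambda)_+$ applied entrywise, FISTA is
$$x_{k+1}=\operatorname{Shr}_\lambda(M\bar x_k+A^Tb).$$
We define
$$\Lambda_k(\kappa)=\sup\frac{\|x_k-x_k'\|}{\|x_0-x_0'\|}.$$
The supremum is over problems of all sizes with condition number at most $\kappa$, and over all pairs of runs on the same problem with $x_0\ne x_0'$.

## 3. Perturbations as a Matrix Recurrence

The scalar function $\operatorname{Shr}_\lambda$ is nondecreasing and 1-Lipschitz. Hence the difference $\delta_k=x_k'-x_k$ satisfies
$$\delta_{k+1}=D_{k+1}M\bar\delta_k, \tag{3.1}$$
where $D_{k+1}$ is diagonal with entries in $[0,1]$. If the two runs have the same flags, $D_{k+1}$ is the square of the flag matrix. In that case (3.1) is the homogeneous part of the FISTA recurrence of [13], written in the original variables.

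The next lemma removes the dependence of the momentum on $k$, up to a summable error.

**Lemma 3.1.** *Let $\beta,r>0$, and put $\alpha=2\beta/r$ and $\gamma=\beta/r^2$. For $k\ge2$, the substitution $\delta_k=r^kt_k^{-3/2}u_k$ turns (3.1) into*
$$u_{k+1}=D_{k+1}(M/\beta)(\alpha_ku_k-\gamma_ku_{k-1}),$$
*where $\alpha_k=\alpha+O(k^{-2})$ and $0<\gamma_k=\gamma+O(k^{-2})$.*

*Proof.* We have $t_{k+1}=t_k+\frac12+O(1/t_k)$, so $t_k\asymp k$ and
$$\tau_k=1-\frac3{2t_k}+O(k^{-2}),\qquad \Big(\frac{t_{k+1}}{t_k}\Big)^{3/2}=1+\frac3{4t_k}+O(k^{-2}).$$
Therefore $(1+\tau_k)(t_{k+1}/t_k)^{3/2}=2+O(k^{-2})$ and $\tau_k(t_{k+1}/t_{k-1})^{3/2}=1+O(k^{-2})$. ∎

## 4. Regimes with Changing Flags

### 4.1. Two periodic regimes

Consider a variable that is repeatedly in the support for $m$ steps and out of it for one step. We use $m\in\{2,4\}$ and $2/3\le\beta\le1$. Put
$$r_2=(2\beta^2)^{1/3},\qquad r_4=\big(4\beta^3(2\beta-1)\big)^{1/5},$$
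and take $r=r_m$ in the definition of $\alpha$ and $\gamma$. Define $h_j$ by
$$h_{-2}=-1/\gamma,\qquad h_{-1}=0,\qquad h_{j+1}=\alpha h_j-\gamma h_{j-1}.$$
Then $h_0=1$, $h_1=\alpha$, $h_2=\alpha^2-\gamma$ and $h_3=\alpha^3-2\alpha\gamma$. The numbers $h_0,\dots,h_m$ are positive, and the choice of $r_m$ says exactly that
$$\gamma h_{m-1}=1. \tag{4.1}$$

**Lemma 4.1.** *Let $j$ be sufficiently large, and let a scalar sequence satisfy $\delta_{k+1}=d_{k+1}\beta\bar\delta_k$ and $\delta_{j-1}\ne0$. For $k\ge j$, suppose that $d_k=0$ if $k\equiv j\pmod{m+1}$ and $d_k=1$ otherwise. Then there is $c>0$ such that $|\delta_k|\ge ck^{-3/2}r_m^k$ for all $k>j$ with $d_k=1$.*

*Proof.* Use Lemma 3.1. If $k\ge j$ and $d_k=0$, then $u_k=0$ and
$$u_{k+i}=\big(-\gamma h_{i-1}+O(k^{-2})\big)u_{k-1},\qquad 1\le i\le m.$$
By (4.1), the factor over a full period is $-1+O(k^{-2})$. For large $j$, the products of these factors are bounded away from zero. ∎

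### 4.2. An inequality for one coordinate

The limiting periodic orbit $v^*$, and a companion sequence $p$, are given by
$$v_k^*=h_{k-1},\qquad p_k=h_{m-1}h_{m-k}\qquad(0\le k\le m).$$
Both are extended to $\mathbb Z$ so that they change sign under a shift by $m+1$. By (4.1), $v^*_k=\alpha v^*_{k-1}-\gamma v^*_{k-2}$ except at multiples of $m+1$, where $v_k^*=0$.

Define a filter $(\Theta v)_k=\sum_j\theta_jv_{k+j}$ by
$$\theta_{-k}=(p_k-\alpha p_{k-1}+\gamma p_{k-2})/h_m\qquad(|k|\le m/2),$$
with all other coefficients zero. We need it near the following two *base cases*.

| $m$ | $\beta$ | $\alpha$ | $\gamma$ | $\theta_{-2}$ | $\theta_{-1}$ | $\theta_0$ | $\theta_1$ | $\theta_2$ |
|---|---|---|---|---|---|---|---|---|
| 4 | $1$ | $2\cdot4^{-1/5}$ | $4^{-2/5}$ | 0.033098 | −1.407385 | 2.422142 | 0.324880 | 0.101270 |
| 2 | $1/\sqrt2$ | $\sqrt2$ | $1/\sqrt2$ | 0 | −1.226541 | 1.867295 | 0.093836 | 0 |

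For the rest of Section 4, $\beta\le1$ is sufficiently close to its base value. In particular,
$$\gamma<1,\qquad\theta_1,\theta_2\ge0,\qquad \theta_0>\sum_{j\ne0}|\theta_j|. \tag{4.2}$$

The filter is chosen so that
$$\Theta v^*=p. \tag{4.3}$$
To see this, let $(Hv)_k=v_k-\alpha v_{k-1}+\gamma v_{k-2}$. Then $(Hv^*)_0=h_m$, and $(Hv^*)_k=0$ for $0<|k|\le m$. So $(H\Theta v^*)_k=h_m\theta_{-k}=(Hp)_k$ for $|k|\le m/2$, and hence for all $k$. The characteristic roots of $H$ have modulus $\sqrt\gamma<1$, so $H$ is injective on periodic sequences. This proves (4.3).

**Lemma 4.2.** *There is $c>0$ with the following property. Let $(d_k)_{k\in\mathbb Z}$ be any sequence in $\{0,1\}$, let $v$ be any finitely supported real sequence, and put*
$$e_k=v_k-d_k(\alpha v_{k-1}-\gamma v_{k-2}).$$
*Then*
$$\sum_ke_k(\Theta v)_k\ \ge\ c\sum_{k:\ d_k=d_{k+1}=0}(v_{k-1}^2+v_{k-2}^2).$$

*Proof.* We proceed in four steps.

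(a) *Reduction to three consecutive values.* Write $(x,y,z)=(v_{k-2},v_{k-1},v_k)$ and $\sigma(d)=\theta_1+\alpha\theta_2d$. Eliminating $v_{k+2}$ and then $v_{k+1}$ gives
$$(\Theta v)_k=Pz-Qy+\theta_{-2}x+\sigma(d_{k+2})e_{k+1}+\theta_2e_{k+2},$$
where
$$P=\theta_0-\gamma\theta_2d_{k+2}+\alpha\sigma(d_{k+2})d_{k+1},\qquad Q=-\theta_{-1}+\gamma\sigma(d_{k+2})d_{k+1}.$$
Put $T=\sigma(d_{k+1})+\sigma(d_{k+2})+2\theta_2$. Since $2e_ke_l\ge-e_k^2-e_l^2$,
$$2\sum_ke_k(\Theta v)_k\ge\sum_k\big[2e_k(Pz-Qy+\theta_{-2}x)-Te_k^2\big]. \tag{4.4}$$

(b) *A telescoping term.* Let $J=4$ if $m=4$, and $J=3$ if $m=2$. Give time $k$ the type $\ast$ if $d_k=d_{k+1}=0$. Otherwise its type is the number of consecutive ones in $d$ starting at $k$, capped at $J$. The type $s$ of time $k$ determines $d_k$, and the type $s'$ of time $k+1$ determines $P,Q,T$. The possible pairs $(s,s')$ are
$$(\ast,\ast),\quad(\ast,0),\quad(1,\ast),\quad(J,J),\quad\text{and}\quad(0,j),\ (j,j-1)\ \text{ for }1\le j\le J.$$

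We attach a quadratic form $U_s$ to each type. For $0\le j\le m$, let $U_j=f_j^2+\omega_jg_j^2$, where
$$f_j(x,y)=h_jy-\gamma h_{j-1}x,\qquad g_j(x,y)=h_{m-j-1}x-h_{m-j-2}y.$$
The remaining choices, which are exact, are as follows.

- For $m=4$: $(\omega_0,\dots,\omega_4)=(0.002,\ 0.075,\ 0.036,\ 0.015,\ 0.05)$ and $U_\ast=0.01x^2+0.8y^2$.
- For $m=2$: $(\omega_0,\omega_1,\omega_2)=(0.01,\ 0.16,\ 0.105)$, $U_3=0.955x^2-2xy+1.4y^2$ and $U_\ast=U_0$.

With $e=z-d_k(\alpha y-\gamma x)$, define
$$G_{s,s'}(x,y,z)=U_s(x,y)-U_{s'}(y,z)+2e(Pz-Qy+\theta_{-2}x)-Te^2.$$
The terms $U$ telescope, so the right side of (4.4) is the sum of the forms $G$ over all times. It suffices to show that every $G_{s,s'}$ is positive semidefinite, and that it is positive definite when $s=\ast$.

(c) *The pairs on the periodic orbit.* These are $(0,m)$ and $(j,j-1)$ for $1\le j\le m$. We claim that the corresponding triple $(v^*_{k-2},v^*_{k-1},v^*_k)$ is an exact null vector of $G_{s,s'}$.

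At that triple, $e$ and both forms $g$ vanish, and $Pz-Qy+\theta_{-2}x=p_k$ by (4.3). Hence
$$\tfrac12\nabla G=f_s(x,y)\nabla f_s(x,y)-f_{s'}(y,z)\nabla f_{s'}(y,z)+p_k\nabla e,$$
with all gradients taken in $(x,y,z)$.

For $1\le k\le m$ we have $s=j=m+1-k$, and $f_{j-1}(y,z)=f_j(x,y)+h_{j-1}e$ identically. Both forms $f$ take the value $h_{m-1}$, and $p_k=h_{m-1}h_{j-1}$. So the gradient is zero.

For $k=0$ we have $e=z$, $f_0(x,y)=y$ and $f_m(y,z)=h_mz-y$. Here $y=-h_{m-1}$, $z=0$ and $p_0=h_{m-1}h_m$. Again the gradient is zero.

(d) *Completing the square.* Write $U_{s'}(y,z)=u_{11}y^2+2u_{12}yz+u_{22}z^2$ and $f=d_k(\alpha y-\gamma x)$. Then $G_{s,s'}=\mu(e+\ell/\mu)^2+S(x,y)$, where
$$\mu=2P-T-u_{22},\qquad \ell=(P-u_{22})f-(Q+u_{12})y+\theta_{-2}x,$$
$$S(x,y)=U_s(x,y)-U_{s'}(y,f)-\ell^2/\mu.$$
In the base cases the coefficients are as follows.

| $m$ | $s'$ | $u_{11}$ | $u_{12}$ | $u_{22}$ | $P$ | $Q$ | $\mu$ |
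|---|---|---|---|---|---|---|---|
| 4 | $\ast$ | 0.01 | 0 | 0.8 | 2.42214 | 1.40739 | 3.19199 |
| 4 | 0 | 0.00606 | −0.006 | 1.00594 | 2.36398 | 1.40739 | 2.71622 |
| 4 | 1 | 0.55254 | −1.06642 | 2.46970 | 2.91457 | 1.59398 | 2.35364 |
| 4 | 2 | 0.84056 | −1.55457 | 3.00489 | 3.08906 | 1.68214 | 2.01394 |
| 4 | 3 | 0.99437 | −1.72305 | 3.03143 | 3.08906 | 1.68214 | 1.98740 |
| 4 | 4 | 1 | −1.64938 | 2.87204 | 3.08906 | 1.68214 | 2.14679 |
| 2 | $\ast$, 0 | 0.02 | −0.01414 | 1.01 | 1.86730 | 1.22654 | 2.53692 |
| 2 | 1 | 0.66 | −1 | 2 | 2 | 1.29289 | 1.81233 |
| 2 | 2 | 1 | −1.29289 | 1.88157 | 2 | 1.29289 | 1.93075 |
| 2 | 3 | 0.955 | −1 | 1.4 | 2 | 1.29289 | 2.41233 |

Thus $\mu>0$ throughout. The next table gives $S=S_{11}x^2+2S_{12}xy+S_{22}y^2$, with error below $10^{-4}$ in each entry. A dagger marks the pairs of step (c). For $m=2$ the types $\ast$ and $0$ have identical coefficients, so some pairs share a row.

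| $m$ | $(s,s')$ | $S_{11}$ | $S_{12}$ | $S_{22}$ |
|---|---|---|---|---|
| 4 | $(0,4)$ † | 0.0056 | −0.0055 | 0.0054 |
| 4 | $(4,3)$ † | 0 | 0 | 0.1283 |
| 4 | $(3,2)$ † | 0.0030 | 0 | 0 |
| 4 | $(2,1)$ † | 0.0048 | −0.0032 | 0.0021 |
| 4 | $(1,0)$ † | 0.0153 | −0.0135 | 0.0119 |
| 4 | $(4,4)$ | 0.0487 | −0.0838 | 0.2330 |
| 4 | $(1,\ast)$ | 0.0357 | −0.0740 | 0.2755 |
| 4 | $(0,3)$ | 0.0055 | −0.0067 | 0.0107 |
| 4 | $(0,2)$ | 0.0055 | −0.0039 | 0.1573 |
| 4 | $(0,1)$ | 0.0056 | 0.0014 | 0.3351 |
| 4 | $(\ast,0)$ | 0.0096 | 0.0171 | 0.0709 |
| 4 | $(\ast,\ast)$ | 0.0097 | 0.0146 | 0.1695 |
| 2 | $(0,2)$ † | 0.0200 | −0.0141 | 0.0100 |
| 2 | $(2,1)$ † | 0 | 0 | 0.0027 |
| 2 | $(1,0)$ †, $(1,\ast)$ | 0.0101 | 0 | 0 |
| 2 | $(3,3)$ | 0.1804 | −0.2094 | 0.3454 |
| 2 | $(3,2)$ | 0.0106 | −0.0254 | 0.2792 |
| 2 | $(0,3)$ | 0.0200 | −0.0141 | 0.0194 |
| 2 | $(0,1)$ | 0.0200 | −0.0141 | 0.3027 |
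| 2 | $(\ast,0)$, $(\ast,\ast)$ | 0.0200 | −0.0141 | 0.4106 |

In each marked row, $S$ is exactly singular by (c) and has positive trace, so it is positive semidefinite. In every other row, $S_{11}>0$ and $S_{11}S_{22}>S_{12}^2$, also after allowing for the rounding error.

This proves the lemma in the base cases. For nearby $\beta$, step (c) remains exact and the strict inequalities persist by continuity. ∎

### 4.3. Products in any dimension

We now sum Lemma 4.2 over the coordinates, each with its own sequence of flags. The coupling through the matrix contributes a term of favorable sign.

**Proposition 4.3.** *There is a constant $C$, independent of the dimension, with the following property. Let $B$ be symmetric with $0\preceq B\preceq I$, and let the $D_k$ be diagonal with entries in $[0,1]$. If*
$$u_k=D_kB(\alpha u_{k-1}-\gamma u_{k-2})\qquad(k\ge1),$$
*then $\|u_K\|\le C(\|u_0\|+\|u_{-1}\|)$ for every $K\ge1$.*

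*Proof.* The vector $u_K$ is affine in each single entry of each $D_k$. By convexity of the norm, we may assume that all these entries are 0 or 1.

Let $u_k'=u_k$ for $-1\le k<K$, and $u_k'=0$ otherwise. Let $D_k'=D_k$ for $1\le k<K$, and $D_k'=0$ otherwise. Put
$$v_k=Bu_k',\qquad e_k=v_k-D_k'(\alpha v_{k-1}-\gamma v_{k-2}).$$
Then $e_k=(B-I)u_k'$, except for an additional term $u_k$ when $k=-1,0$. With $q_k=(B-B^2)^{1/2}u_k'$, it follows that
$$\sum_k\langle e_k,(\Theta v)_k\rangle=-\sum_k\langle q_k,(\Theta q)_k\rangle+\sum_{k=-1}^0\langle u_k,(\Theta v)_k\rangle .$$
By (4.2) and the Cauchy–Schwarz inequality, $\sum_k\langle q_k,(\Theta q)_k\rangle\ge0$. The last sum involves only $u_{-1},\dots,u_2$, so it is at most a constant times $(\|u_0\|+\|u_{-1}\|)^2$.

Since $D_K'=D_{K+1}'=0$, Lemma 4.2 bounds the left side below by $c(\|v_{K-1}\|^2+\|v_{K-2}\|^2)$. Finally, $\|u_K\|\le\alpha\|v_{K-1}\|+\gamma\|v_{K-2}\|$. ∎

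## 5. Growth Rate and Stability Threshold

### 5.1. Upper bound

**Lemma 5.1.** *Let $m=4$ with $\beta\le1$ sufficiently close to $1$, or let $m=2$ with $\beta$ sufficiently close to $1/\sqrt2$. Suppose that $0\preceq M\preceq\beta I$ and that (3.1) holds for $k\ge j$, where $j\ge2$. Then*
$$\|\delta_k\|\le C'k^{-3/2}r_m^k\,(\|\delta_j\|+\|\delta_{j-1}\|)\qquad(k\ge j),$$
*where $C'$ depends only on $j$ and $\beta$.*

*Proof.* Apply Lemma 3.1 with $r=r_m$, and put $B=M/\beta$. The matrix taking $(u_k,u_{k-1})$ to $(u_{k+1},u_k)$ is
$$\begin{pmatrix}\alpha D_{k+1}B&-\gamma D_{k+1}B\\ I&0\end{pmatrix}+E_k,\qquad\|E_k\|=O(k^{-2}),$$
uniformly in $B$ and the flags. By Proposition 4.3, all products of the unperturbed matrices are bounded by one constant $C_1\ge1$. Expanding a perturbed product bounds its norm by $C_1\prod_k(1+C_1\|E_k\|)<\infty$. ∎

### 5.2. Lower bound

We must show that the periodic regimes occur along actual runs. The conversion of a triangular system into a symmetric one by separating scales is a familiar device for Hopfield networks; see [12].

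**Lemma 5.2.** *Let $3\le\kappa\le\infty$ and $m\in\{2,4\}$. There are $c>0$ and $n_0$ such that, for every large $K$, some problem (1.1) has two runs with distinct starting points and*
$$\|x_K-x_K'\|\ge cK^{-3/2}r_m^K\,\|x_0-x_0'\|.$$
*The problem has at most $n_0$ variables, condition number at most $\kappa$, and a unique, strictly complementary solution.*

*Proof.* (a) *A periodic sign pattern.* Put $\phi=\pi/(m+1)$ and $\beta_0=\cos^2\phi$, so that $\beta_0<2/3\le\beta$. For every $\psi$, the recurrence $X_{k+1}=\beta_0\bar X_k$, $k\ge2$, has a solution with
$$X_k=t_k^{-3/2}\cos^k\!\phi\,\big(\sin(k\phi+\psi)+o(1)\big).$$
Indeed, Lemma 3.1 with $\beta_0$ in place of $\beta$ and $r=\cos\phi$ gives a summable perturbation of a recurrence whose matrix $R$ is similar to a rotation by $\phi$. The vector $R^{-k}(u_k,u_{k-1})^T$ is multiplied at each step by an invertible matrix $I+O(k^{-2})$. The product of these matrices converges to an invertible matrix, so the limit of the vector can be prescribed.

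Take $\psi\equiv-\phi/4\pmod\phi$, and let $Y_k=|X_k|$. Reduce $\vartheta=k\phi+\psi$ modulo $\pi$, so that $\vartheta\in\{3\phi/4,7\phi/4,\dots,\pi-\phi/4\}$. For large $k$, the sign of $\bar Y_k$ is the sign of
$$2\cos\phi\,\sin\vartheta-|\sin(\vartheta-\phi)|.$$
This is positive at $\vartheta=3\phi/4$. At the other values it equals $\sin(\vartheta+\phi)$, which is negative at $\vartheta=\pi-\phi/4$ and positive otherwise. So $\bar Y_k$ is eventually negative on one residue class modulo $m+1$ and positive on the others. We may choose that class through $\psi$.

Fix a large $k_0$, and choose the class of $k_0+1$.

(b) *A triangular system.* Let $q^0_0=1$ and $q^0_{k+1}=0$. For $1\le i\le k_0$, let $q_0^i=0$ and $q^i_{k+1}=(\bar q^{\,i-1}_k)_+$. Then $q_k^i\neq0$ exactly when $k=i$. Hence every sequence supported on $[0,k_0]$ is a linear combination of the $q^i$.

Add three variables that start at zero:
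$$c_{k+1}=\beta_0(\bar c_k+\bar F_k),\qquad c^+_{k+1}=\big(\beta_0(\bar c_k+\bar F_k)\big)_+,\qquad z_{k+1}=(2\bar c^{\,+}_k-\bar c_k+\bar F_k')_+ .$$
Here $F_0=X_0=0$ and $F_{k+1}=X_{k+1}-\beta_0\bar X_k$, so that $c+F=X$. Also $F_k'=Y_{\max(k,k_0)}-|c_k|$. Both $F$ and $F'$ are supported on $[0,k_0]$, so they are combinations of the $q^i$.

Since $2c^+-c=|c|$, the argument of the positive part defining $z_{k+1}$ is $Y_{k_0}>0$ for $k\le k_0$, and $\bar Y_k$ afterwards. It is never zero. Let $d_{k+1}$ be 1 if it is positive and 0 otherwise. The zeros of $d$ are exactly $k_0+2+i(m+1)$, $i\ge0$.

The sequence $c$ is bounded, so adding a constant makes it positive. The whole system then has the form
$$\xi_{k+1}=(W\bar\xi_k+g)_+,$$
where $W$ is lower triangular with diagonal entries in $\{0,\beta_0\}$, and $z$ is the last variable.

(c) *A symmetric system.* For small $\eta>0$, let $\Sigma=\operatorname{diag}(\eta,\eta^2,\dots)$. The strictly lower triangular part $L$ of $\Sigma W\Sigma^{-1}$ is $O(\eta)$. Put
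$$M_0=\operatorname{diag}(W)+\sqrt\eta\,I+L+L^T.$$
Then $0\prec M_0\prec\beta I$ for small $\eta$, and $\Sigma^{-1}M_0\Sigma\to W$ as $\eta\to0$. Given $K$, take $\eta$ small enough. Then the system with matrix $M_0$, constant term $\Sigma g$ and starting point $\Sigma\xi_0$ has the same strict signs in its last variable for $K$ steps.

(d) *A LASSO problem.* Let $E$ be the linear isometry that replaces the last coordinate $z$ by $(z/\sqrt2,z/\sqrt2,0)$. It commutes with taking positive parts. Put
$$\chi=(0,\dots,0,1,-1,0)^T/\sqrt2,\qquad M=EM_0E^T+\beta\chi\chi^T,\qquad A=(I-M)^{1/2}.$$
Then $\|A^TA\|=1$, and the condition number is $\kappa$. Choose $b$ with $A^Tb=E\Sigma g+\lambda\mathbf 1$. This is possible even if $\beta=1$, because the right side is orthogonal to $\chi$.

We have $\operatorname{Shr}_\lambda(w+\lambda)=w_+$ for $w\ge-2\lambda$. So for large $\lambda$, the first $K$ FISTA iterates from $x_0=E\Sigma\xi_0$ are the images under $E$ of the iterates in (c).

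Now start at $x_0'=x_0+\varepsilon\chi$, with $\varepsilon$ small. Since $M\chi=\beta\chi$ and the signs in the two copies of $z$ are strict, for $k\le K$ we have
$$x_k'-x_k=\varepsilon\delta_k\chi,\qquad\delta_0=1,\qquad\delta_{k+1}=d_{k+1}\beta\bar\delta_k .$$
Lemma 4.1 gives the required bound, provided $\delta_{k_0+1}\ne0$ and $d_K=1$. The solution with all $d_k=1$ has no two consecutive zeros. Hence the first condition holds for two large values of $k_0$ that differ by 1 or 2. For every large $K$, the second condition holds for one of these two values. The number of variables is $k_0+6$.

(e) *Uniqueness and strict complementarity.* The two runs up to step $K$ depend continuously on $M$ and $A^Tb$. If $\beta=1$, multiply $M$ by a number slightly below 1, keeping $A^Tb$ fixed. Then $A$ is invertible in all cases, and the solution $x^*$ is unique. For each $i$ with $x_i^*=0$, subtract a small positive multiple of $\nu_i$ from $(A^Tb)_i$. This keeps $x^*$ optimal and makes it strictly complementary. Sufficiently small changes reduce the constant in the bound by at most a factor of two. ∎

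### 5.3. Main results

**Theorem 5.3.** *Over all LASSO problems,*
$$\Lambda_k(\infty)\asymp k^{-3/2}\,4^{k/5}.$$
*More generally, $\Lambda_k(\kappa)\asymp k^{-3/2}\big(4\beta^3(2\beta-1)\big)^{k/5}$ for every sufficiently large $\kappa$, where $\beta=1-1/\kappa$.*

*Proof.* Since $\tau_0=\tau_1=0$, we have $\|\delta_1\|,\|\delta_2\|\le\|\delta_0\|$. Apply Lemma 5.1 with $j=2$ and Lemma 5.2, both with $m=4$. ∎

**Theorem 5.4.** *The factor $\Lambda_k(\kappa)$ behaves as follows.*

(a) *If $\kappa<2+\sqrt2$, it decays geometrically.*

(b) *If $\kappa=2+\sqrt2$, it has order $k^{-3/2}$.*

(c) *If $\kappa>2+\sqrt2$, it grows exponentially.*

*For $\kappa$ in a neighborhood of $2+\sqrt2$, its exact order is $k^{-3/2}(2\beta^2)^{k/3}$.*

*Proof.* The last statement follows from Lemmas 5.1 and 5.2 with $m=2$. The number $r_2$ increases with $\kappa$, and equals 1 when $\beta=1/\sqrt2$, that is, when $\kappa=2+\sqrt2$. This gives (b). It also gives (a) and (c), because $\Lambda_k(\kappa)$ is nondecreasing in $\kappa$. ∎

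By Lemma 5.2, both theorems remain true if the supremum is restricted to problems with a unique, strictly complementary solution. The upper bounds use only (3.1). They therefore hold for least squares with any separable closed convex penalty, including nonnegativity and box constraints.

## 6. Derivatives and Constant Momentum

Up to the threshold, one can differentiate through FISTA without strict complementarity.

**Corollary 6.1.** *Fix $A$, $b$ and $x_0$, and suppose that $A^TA$ has condition number at most $2+\sqrt2$. For all but countably many $\lambda>0$, we have $dx_k/d\lambda\to dx^*/d\lambda$.*

*Proof.* Each $x_k$ is piecewise affine in $\lambda$, and so is $x^*$ [7]. Exclude their breakpoints, and let a dot denote $d/d\lambda$.

Suppose that scalar functions $w$ and $x=\operatorname{Shr}_\lambda(w)$ are both differentiable at $\lambda$. Then $\dot x=s^2\dot w-s$ with $s=\operatorname{sign}(x)$. If $|w|=\lambda$, differentiability forces $\dot x=0$ and $\dot w=\operatorname{sign}(w)$. In that case the identity also holds with $s=\operatorname{sign}(w)$.

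The objective values of FISTA converge to the minimum [3], so $x_k\to x^*$ by strong convexity. For large $k$, the identity therefore holds for each coordinate of $x^*$ with $s$ equal to the corresponding flag of $x_{k+1}$. Subtracting shows that $\dot x_k-\dot x^*$ eventually satisfies (3.1). Lemma 5.1 with $\beta=1/\sqrt2$ shows that it is $O(k^{-3/2})$. ∎

Proposition 4.3 also gives an upper bound for the constant momentum $\tau=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ that is used when $\kappa$ is known. With $q=1-\kappa^{-1/2}$, we have $(1+\tau)\beta=2q$ and $\tau\beta=q^2$. The substitution $\delta_k=(4^{1/5}q)^ku_k$ produces the base case $m=4$. This variant therefore has uniformly bounded amplification whenever $\kappa\le(1-4^{-1/5})^{-2}$, and in particular whenever $\kappa\le17$.

## 7. Examples

**Example 1.** Lemma 5.2 does not control the scale at which the amplification occurs. If the dimension may grow with $K$, an initial difference below $4^{-K/5}$ can grow to order $K^{-4}$ within $K$ steps. This happens with two observations and data of polynomial size.

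Take $m=4$, $\beta=1$ and the pattern $d$ of Lemma 4.1, with $j$ fixed and $d_k=1$ for $k<j$. Let $a_0=0$ and $a_{k+1}=\bar a_k+1$. Then $a_{k+1}-a_k\ge1$ and $a_K\le K^2$. Define $F_k\in[0,1]$ by $\bar F_k=d_{k+1}$ for $k<K$, and put $F_K=0$. Piecewise linear interpolation gives
$$F_k=\sum_{i=1}^Kc_i(a_i-a_k)_+,\qquad|c_i|\le2 .$$

Put $\varepsilon=K^{-4}$ and $\lambda=K^2$. In $\mathbb R^{K+2}$, let
$$u=(-\varepsilon c_1,\dots,-\varepsilon c_K,\rho,\rho),\qquad g=\lambda\mathbf 1-(1,\dots,1,\varepsilon/3,\varepsilon/3),$$
where $\rho>0$ makes $u$ a unit vector. Let $u'$ be a unit vector in the span of $u$ and $g$ that is orthogonal to $u$. Let $A$ have rows $u$ and $\varepsilon u'$, and choose $b$ with $A^Tb=g$. Then $\|A\|=1$ and $\|b\|=O(K^7)$. Since $\|g\|_\infty<\lambda$, the solution is $x^*=0$, and it is unique and strictly complementary.

Start at $(a_1,\dots,a_K,0,0)$, with $K$ large. We check by induction that for $K$ steps the first $K$ coordinates lie in $[0,K^2]$, and the last two are equal and lie in $[0,\varepsilon]$.

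Under these bounds, coordinate $i\le K$ satisfies
$$f_{k+1}=\big(\bar f_k-1+O(\varepsilon^2K^3)\big)_+ .$$
It decreases until it reaches zero and then stays there. Comparison with $a_k$ gives $f_k=(a_i-a_k)_++O(\varepsilon^2K^5)$. Consequently each of the last two coordinates at step $k+1$ is the positive part of
$$\varepsilon\big(d_{k+1}/\sqrt2-1/3+o(1)\big),$$
uniformly in $k<K$. This closes the induction and realizes the pattern $d$ with margin at least $\varepsilon/4$.

Now add $(\eta,-\eta)$ to the last two starting coordinates. This direction lies in the kernel of $A$. As long as the flags agree, the difference is $(\eta\delta_k,-\eta\delta_k)$, where $\delta_0=1$ and $\delta_{k+1}=d_{k+1}\bar\delta_k$. Choose $\eta$ so that $\max_{k\le K}|\eta\delta_k|=\varepsilon/12$. Then $|\eta\bar\delta_k|<\varepsilon/4$, so the flags do agree. Lemma 4.1 gives $\eta=O(K^{-5/2}4^{-K/5})$, while the two runs reach distance at least $K^{-4}/12$.

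**Example 2.** Proposition 4.3 depends on the $D_k$ being diagonal in one fixed basis. Identify $\mathbb R^2$ with $\mathbb C$, and take $M=\beta I$ and $\tau_k=1$. Define $\zeta$ by
$$1/\zeta=\tfrac12+i\sqrt{1/\beta-\tfrac34}.$$
Then $\beta\operatorname{Re}(2/\zeta-1/\zeta^2)=1$. Hence $\delta_k=\zeta^k$ solves (3.1) when $D_k$ is the orthogonal projection onto the line through $\zeta^k$.

Here $|\zeta|^2=2\beta/(2-\beta)$. The growth factor is $\sqrt2>4^{1/5}$ when $\kappa=\infty$, and it exceeds 1 as soon as $\kappa>3$. So neither of our two constants follows from (3.1) and the inequalities $0\preceq D_k\preceq I$ alone.

## 8. Conclusion

We have determined how far the fixed-flag spectral analysis of FISTA extends across changes of flags. Perturbations are uniformly controlled exactly when the condition number of $A^TA$ is restricted to at most $2+\sqrt2$. With no restriction, their worst-case growth has order $k^{-3/2}4^{k/5}$, which is two bits for every five iterations. Uniqueness and strict complementarity improve neither statement.

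The exact order is proved here for condition numbers near $2+\sqrt2$ and for all sufficiently large ones. For other values, Theorem 5.4 decides between decay and growth, but we have not determined the exact base.
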